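# The Skewness Law: Height and Construction Cost of Single-Linkage and HDBSCAN\* Dendrograms of Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how skewed the dendrogram of random data is, and how many comparisons are needed to build it. Let $n$ points be drawn independently from a continuous density in $\mathbb R^d$, $d\ge2$. For single linkage, and for HDBSCAN\* with any fixed $minPts$, we prove that the dendrogram height divided by $n$ converges to a positive limit, for which we give a formula. For every unimodal density the limit is the same constant $h$, which depends only on $d$ and $minPts$.

The same constant governs the work. For single linkage, $(h+o(1))\,n\log_2 n$ comparisons are necessary and sufficient to construct the dendrogram from the minimum spanning tree, whatever the number of modes. As $d\to\infty$, the single-linkage constant tends to $2-\pi^2/6$.

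## 1 Introduction

A dendrogram records the order in which a hierarchical clustering method merges its clusters. For single linkage and for HDBSCAN\* [2], it is computed from a minimum spanning tree (MST). On large low-dimensional datasets this step can dominate the running time.

The main obstacle to parallelizing it is the height of the output. Sao, Prokopenko and Lebrun-Grandié [1] designed PANDORA for this reason, after observing that dendrograms are highly skewed even for Gaussian samples. Their table of datasets also contains a coincidence. At $10^8$ points, the uniform and normal samples have the same reported skewness in two dimensions, and again in three.

Their work leaves two questions. Is skewness unavoidable on typical data? And is the cost of sorting, which dominates their algorithm, necessary on typical data? Their $\Omega(n\log n)$ lower bound uses a star, which cannot be a Euclidean MST in fixed dimension once $n$ is large. Later lower bounds [4, 6] also choose the weights adversarially.

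We answer both questions with exact leading constants. Almost every merge either creates a cluster of bounded size or attaches such a cluster to one that already holds a positive fraction of the data. The small clusters attached in this way are called *ponds*, and $h$ is their number per data point. Changing the density rescales distances locally, which does not change this number.

Our contributions are the following.

- We find the limit of height$/n$ for every $d\ge2$, every fixed $minPts$ and every density in a broad continuous class. It is always positive, and it equals $h$ for all unimodal densities (Theorem 1).
- We prove that every comparison algorithm for single linkage needs $(h-o(1))\,n\log_2n$ comparisons on random data, even if it knows the density (Theorem 11).
- We give a local contraction that reduces the MST to $(h+o(1))n$ edges and attains this bound (Theorem 12).
- We show that the single-linkage constant tends to $2-\pi^2/6\approx0.355$ as $d\to\infty$ (Theorem 13).

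## 2 Background

### 2.1 Dendrogram construction algorithms

Write $H$ for the height. Wang et al. [3] and Sao et al. [1] gave parallel algorithms with $O(n\log n)$ work. Dhulipala et al. [4] obtained $O(n\log H)$ work, which is optimal in the worst case for each $H$. The height also appears in the update bounds for dynamic dendrograms [5].

Berendsohn [6] gave a sequential algorithm that is optimal up to a constant factor for each tree, with the worst case taken over its weights. Raichel and Seshadhri [7] avoided a global sort for contour trees. These results do not determine the height or the cost for the weights that a sample actually produces.

### 2.2 Known height bounds

For uniform points on an interval, the gaps are exchangeable. The single-linkage dendrogram is then a random binary search tree, of height $\Theta(\log n)$ [9]. For centroid and Ward linkage, Bateni et al. [8] proved polylogarithmic height in fixed dimension, given polynomial aspect ratio. The tendency of single linkage to form chains is well known, but we know of no earlier asymptotic formula for its height when $d\ge2$.

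### 2.3 Single linkage and percolation

Hartigan [10] and Penrose [11, 12] related single linkage to continuum percolation and described the large clusters at a fixed threshold. The height depends on the individual merges at all thresholds. To count them, we borrow ponds and outlets from invasion percolation [14].

We also need subcritical and supercritical estimates. For single linkage these are known [12]. We prove them for every $minPts$ by adapting the methods of Duminil-Copin, Raoufi and Tassion [16] and of Grimmett and Marstrand [15].

### 2.4 Probabilistic tools

We use the Mecke formula and the Harris–FKG inequality for Poisson processes [18], together with the following results.

**Russo's formula and the Poincaré inequality [18].** Let $E$ be an increasing event for a Poisson process of intensity $\lambda$ on a bounded region. Let $\operatorname{piv}(x)$ be the probability that $E$ fails but holds after $x$ is added. Then $\frac{d}{d\lambda}\Pr(E)=\int\operatorname{piv}$ and $\operatorname{Var}(1_E)\le\lambda\int\operatorname{piv}$.

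**The OSSS inequality [17, 16].** Suppose an algorithm decides an event $E$ by reading independent coordinates. Then
$$\operatorname{Var}(1_E)\le\sum_i\Pr(i\text{ is read})\,\Pr(\text{resampling }i\text{ changes }1_E).$$

**A differential inequality [16, Lemma 3].** Let $g_j$ be a convergent sequence of uniformly bounded, nonnegative, increasing, differentiable functions on a compact interval. Suppose $g_j'\ge cj\,g_j/\sum_{i<j}g_i$ for some $c>0$ and all $j\ge1$. Then there is a threshold below which $g_j$ decays exponentially in $j$, and above which $\lim_j g_j>0$.

**Poissonization.** Fix $\varepsilon>0$. A sample of size $n$ from $f$ can be coupled to contain a Poisson process of intensity $(1-\varepsilon)nf$ and to be contained in one of intensity $(1+\varepsilon)nf$, except with exponentially small probability.

## 3 The skewness law

We first define ponds and state the law. Section 3.3 proves the percolation estimates, and Section 3.4 transfers them to the sample. Section 3.5 counts the ponds attached along one root-to-leaf path.

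### 3.1 Terminology and notation

Fix $d\ge2$ and $k=minPts\ge1$. Balls $B(x,r)$ are closed, and $B_r=B(0,r)$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

**Data.** The sample $\mathcal X_n=\{X_1,\dots,X_n\}$ is drawn independently from a density $f$. Throughout, $f$ vanishes outside an open convex set $\Omega$, is uniformly continuous on $\Omega$, and tends to zero at infinity. In particular, $f$ is bounded. Examples are uniform densities on convex bodies and finite Gaussian mixtures. We call $f$ *unimodal* if every nonempty set $\{f>t\}$, $t>0$, is connected.

**Merge level.** Let $m(x,y)$ be the supremum of those $t>0$ for which $x$ and $y$ lie in one component of $\{f>t\}$, or $0$ if there are none. These sets are open, so $x$ and $y$ share a component exactly when $t<m(x,y)$.

**Weights.** Let $\omega\subset\mathbb R^d$ be locally finite. The core distance $\kappa(x)$ of $x\in\omega$ is the least $r$ with $|\omega\cap B(x,r)|\ge k$. The pair $\{x,y\}$ has weight $\max\{\kappa(x),\kappa(y),|x-y|\}$. We order pairs by weight and break ties by Euclidean length, which almost surely gives a strict order. For $k\le2$ the weight is $|x-y|$, and we have ordinary single linkage.

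**Threshold graph.** The graph $G_r(\omega)$ has as vertices the points with $\kappa\le r$, and joins two vertices at distance at most $r$. It is increasing in both $r$ and $\omega$.

**Definition (Cluster and outlet).** The *clusters* of $\omega$ are the singletons and, for each pair $e$, the component containing $e$ in the graph formed by $e$ and all earlier pairs. The *outlet* of a finite cluster $A\neq\omega$ is the first pair with exactly one endpoint in $A$. The cluster of the outlet is the *parent* of $A$.

For finite $\omega$, the clusters are the nodes of the binary dendrogram. We write $H_n$ for the height of the dendrogram of $\mathcal X_n$.

**Poisson model.** Let $P_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, and let $P^0=P_1\cup\{0\}$. Let $\theta(\lambda)$ be the probability that $0$ lies in an infinite component of $G_1(P_\lambda\cup\{0\})$, and put $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}$.

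Comparison with a branching process and with site percolation gives $0<\lambda_c<\infty$. By scaling and ergodicity, $G_r(P_\lambda)$ almost surely has an infinite component if $\lambda r^d>\lambda_c$, and has none if $\lambda r^d<\lambda_c$.

**Definition (Pond).** A *$K$-pond* is a maximal cluster with at most $K$ points. A *pond* of an infinite configuration is a maximal finite cluster.

In $P^0$, let $\Pi_K$ be the $K$-pond of the origin and $\tau_K$ the weight of its outlet. Put $\Pi=\bigcup_K\Pi_K$. If $\Pi$ is finite, it is a pond, and we write $\tau$ for the weight of its outlet. With $1/\infty=0$, define
$$h=h_{d,k}=\mathbb E\frac1{|\Pi|},\qquad \Phi(s)=\mathbb E\left[\frac1{|\Pi|};\ |\Pi|<\infty,\ \frac{\lambda_c}{\tau^d}<s\right].$$
Neither depends on $f$.

### 3.2 Statement of the law

**Theorem 1 (Skewness law).** *We have $0<h<1$, and the following hold.*

*(a) In probability,*
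$$\frac{H_n}{n}\longrightarrow\sup_x I(x),\qquad I(x)=\int_{\{f>0\}} f(y)\,\Phi\!\left(\frac{m(x,y)}{f(y)}\right)dy .$$
*The limit lies in $(0,h]$, and it equals $h$ if $f$ is unimodal.*

*(b) For each $\delta>0$ there are $K$ and $\varepsilon>0$ such that, whp, at most $(h+\delta)n$ clusters have more than $K$ points and at least $(h-\delta)n$ clusters have at least $\varepsilon n$ points.*

By (a), any procedure that forms each cluster in a later round than its children needs $\Theta(n)$ rounds, and $n\log H_n=\Theta(n\log n)$. By (b), the top-down algorithm that scans every cluster performs $\Theta(n^2)$ work.

We begin with the properties of ponds. The first one shows that a pond drains into a component that became infinite strictly earlier. This spares us any analysis at the critical point.

**Lemma 2.** *Almost surely, if $\Pi$ is finite, then its parent contains an infinite component of $G_r(P^0)$ for all $r<\tau$ sufficiently close to $\tau$. The function $\Phi$ is continuous, $\Phi(s)=h$ for $s\ge1$, and $0<h<1$.*

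*Proof.* For an integer $R$ and $z\in P_1\setminus B_R$, let $r_R(z)$ be the infimum of those $r$ for which $z$ lies in an infinite component of $G_r(P_1\setminus B_R)$. These countably many numbers are independent of $P_1\cap B_R$. Almost surely, none is the distance between two distinct points of $P^0\cap B_R$.

Suppose $\Pi$ is finite. Every weight is a distance between two points, so we may choose $R$ such that $\tau$ is realized inside $B_R$. The parent of $\Pi$ is infinite, so it contains an infinite simple path of $G_\tau(P^0)$. A tail of this path stays farther than $\tau$ from $B_R$, and is therefore a path of $G_\tau(P_1\setminus B_R)$.

The first vertex $z$ of this tail has $r_R(z)\le\tau$, and hence $r_R(z)<\tau$. For $r_R(z)<r<\tau$, the component of $z$ in $G_r(P^0)$ is infinite and lies in the parent.

It follows that $\tau^d>\lambda_c$, so $\Phi(s)=h$ for $s\ge1$. A prescribed distance almost surely does not occur, so $\Phi$ is continuous.

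For $h>0$, fix $r$ with $r^d>\lambda_c$ and a large $R>3r$. By Harris–FKG and independence, the following hold together with positive probability:

- an infinite component of $G_r(P_1\setminus B_{2r})$ meets the annulus $B_R\setminus B_{2r}$;
- every ball of radius $r/4$ centered in the annulus contains $k$ points of $P_1$ from the annulus;
- $P_1\cap B_{2r}$ is empty.

All points of the annulus then belong to that infinite component. The first pair at the origin has weight in $[2r,3r]$, so it ends in the annulus. Thus $\Pi=\{0\}$.

For $h<1$, note that with positive probability $P^0$ has exactly $\max(k,2)$ points in $B_1$ and no others in $B_4$. These points form a cluster, so $|\Pi|\ge2$. ∎

### 3.3 Percolation of the threshold graph

In this subsection $G=G_1$. Partition space into cubic *cells* of diameter $1/4$. A configuration *fills* a ball if every cell meeting the ball contains at least $k$ of its points. In any larger configuration, all points in these cells are then vertices of one component of $G$. A Poisson process fills a ball with probability bounded below in terms of the radius and the intensity.

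**Lemma 3 (Subcritical decay).** *Let $g_j(\lambda)$ be the probability that a component of $G(P_\lambda)$ meets both $B_3$ and $\{|x|\ge j\}$. For $\lambda<\lambda_c$, $g_j(\lambda)$ decays exponentially in $j$.*

*Proof.* Let $\lambda$ range over a compact interval in $(0,\lambda_c)$. On this interval, $g_0$ and all the $1-g_j$ are bounded below by a positive constant. The event depends only on the cells meeting $B_{j+4}$, and we restrict the process to them.

For $1\le i\le j$, every witnessing path meets the shell $\{i\le|x|\le i+3\}$. We can therefore decide the event by reading the cells within distance $1$ of the shell, and then the cells within distance $2$ of each vertex found to be connected to it.

A cell whose center is at distance $\ell>2$ from the shell is read with probability at most $g_{\lfloor\ell\rfloor}$. Averaged over $i$, each cell is thus read with probability at most $Cj^{-1}\sum_{l<j}g_l$.

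Apply the Poincaré inequality in one cell, conditionally on the others. Resampling that cell changes the event with probability at most $2\lambda\int_{\rm cell}\operatorname{piv}$. The OSSS inequality and Russo's formula now give
$$g_j(1-g_j)\le \frac{2C\lambda}{j}\Big(\sum_{l<j}g_l\Big)g_j' .$$
Since $\lim_j g_j=0$ throughout the interval, the differential inequality of Section 2.4 gives exponential decay in its interior. ∎

For the supercritical estimate, a *trail* is a finite sequence of points with consecutive distances at most $1$. In the next two lemmas, $u$ and $v$ are points at distance $N$, and $W=B(u,3N)$.

**Lemma 4 (Reaching a target).** *Let $\lambda>\lambda_c$ and $\delta>0$. There is $b\ge1$ such that the following holds for all large $N$. For any fixed trail $Y\subset B(u,N/10)$ of diameter at least $b$, with probability at least $1-\delta$ the graph $G(P_\lambda\cap W)$ has a path from $B(v,N/20)$ to a point within distance $1$ of $Y$.*

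*Proof.* Fix $\lambda_0\in(\lambda_c,\lambda)$. Choose unit vectors $e_1,\dots,e_q$ such that every unit vector is within $1/100$ of one of them. Choose $s$ so that an infinite component of $G(P_{\lambda_0})$ meets $B_s$ with probability at least $1-(\delta/4)^q$.

For $\ell>s$, stop an infinite path from $B_s$ when its norm first reaches $\ell$. This gives a path in $G(P_{\lambda_0}\cap B_{\ell+2})$ from $B_s$ to some $B(\ell e_i,\ell/100+1)$. These $q$ events are increasing, and they have equal probability by rotation invariance. By Harris–FKG, each has probability at least $1-\delta/4$. The same then holds in every direction.

For $y\in Y$, take $\ell=|y-v|$. With probability at least $1-\delta/4$, the ball $B(y,s)$ is joined to $B(v,N/20)$ in $G(P_{\lambda_0}\cap W)$.

If $b\ge M(2s+3)$, then $Y$ contains $M$ points at mutual distances at least $2s+2$. By Markov's inequality, at least half of their balls are joined to the target with probability at least $1-\delta/2$. For large $M$, an independent process of intensity $\lambda-\lambda_0$ fills one of these balls with probability at least $1-\delta/2$. ∎

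The next lemma lets us continue from a component whose surroundings have already been examined.

**Lemma 5 (Extension).** *Let $\lambda>\lambda_c$ and $\sigma,\delta>0$. There is $b\ge1$ such that the following holds for all large $N$. Let $C$ be a fixed finite set containing a trail in $B(u,N/10)$ of diameter at least $b$. Let $S$ be the union of the cells within distance $2$ of $C$. Let $P$ and $Q$ be independent Poisson processes, of intensity $\lambda$ on $W\setminus S$ and $\sigma$ on $B(u,4N)$ respectively.*

*Then, with probability at least $1-\delta$, the set $C$ is joined to $B(v,N/15)$ in $G(\omega)$ for every $\omega\supset C\cup P\cup Q$ in which all points of $C$ are vertices.*

*Proof.* We may assume that $C$ misses $B(v,N/15)$. The target $B(v,N/20)$ is then at distance more than $1$ from $S$.

Let $Z$ be the set of vertices of $G(P)$ that are joined to the target and lie within distance $2$ of $S$. Let $Z_0\subset Z$ be a maximal subset with mutual distances at least $20$. Let $P'$ be an independent Poisson process of intensity $\lambda$ on $W\cap S$.

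Suppose $G(P\cup P')$ has a path from the target into $S$. Consider its first vertex that is not a vertex of $G(P)$. This vertex lies within distance $1$ of $P'$, so it is not the initial one. Its predecessor lies within distance $2$ of $P'$ and belongs to $Z$. Hence $P'$ has a point within distance $22$ of $Z_0$. For every $J$, it follows that
$$\Pr(|Z_0|\le J)\,e^{-\lambda J\operatorname{vol}B_{22}}\le\Pr\big(G(P\cup P')\text{ has no path from the target into }S\big).$$
By Lemma 4, the right side is arbitrarily small for large $b$.

Each $z\in Z_0$ is within distance $5$ of $C$, so it suffices that $Q$ fill one ball $B(z,5)$. Given $P$, these events are independent, with probabilities at least some $p_0>0$. Choose $J$ with $(1-p_0)^J\le\delta/2$. Then choose $b$ so that $\Pr(|Z_0|\le J)\le\delta/2$. ∎

**Lemma 6 (A well-spread component).** *Let $\lambda>\lambda_c$ and $\delta>0$, and let $D$ be a connected finite union of open axis-parallel cubes. There is $N'$ such that, for all large $L$, with probability at least $1-\delta$ some component of $G(P_\lambda\cap LD)$ comes within distance $N'$ of all but $\delta L^d$ of the cells meeting $LD$.*

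*Proof.* Call $u\in N\mathbb Z^d$ a *site* if $B(u,5N)$ lies in one of the cubes of $LD$. *Bonds* join sites at distance $N$. Fix $\lambda_1\in(\lambda_c,\lambda)$.

The balls $B(u,4N)$ have bounded overlap. So for some $\sigma>0$ independent of $N$, we can take $P_\lambda\cap LD$ to contain the following independent Poisson processes:

- a process $P$ of intensity $\lambda_1$ on $LD$;
- a process $Q_0$ of intensity $\sigma$ on $LD$;
- for each oriented bond $(u,v)$, a process $Q_{uv}$ of intensity $\sigma$ on $B(u,4N)$.

Fix $p<1$, and take $b$ from Lemma 5 with parameters $\lambda_1,\sigma,1-p$. Fix a site $u_0$. For large $N$, with probability at least $p$ the process $Q_0$ fills some ball of radius $b$ inside $B(u_0,N/20)$. In that case, choose a point of $Q_0$ in this ball as the root, and declare $u_0$ *reached*.

Start with the configuration $P\cup Q_0$, and let $C$ always denote the current component of the root. While some untested bond leads from a reached site $u$ to an unreached site $v$, test it by adding $Q_{uv}$. Declare $v$ reached if $C$ now meets $B(v,N/15)$. In that case $C$ contains a trail in $B(v,N/10)$ of diameter at least $N/30-1\ge b$.

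To carry out this procedure, reveal each added process completely. Reveal a cell of $P$ only when it is within distance $2$ of a point known to be in $C$. This determines $C$. Since $C$ only grows, the cells revealed before any test are exactly those within distance $2$ of $C$. Conditionally on the past, $P$ is still Poisson on the other cells.

By Lemma 5, each test succeeds with conditional probability at least $p$. We can therefore couple the tests with bond percolation of parameter $p$ so that every failed bond is closed. The reached set then contains the percolation cluster of $u_0$.

The sites in each cube form a box whose side lengths differ by at most one. For large $L$, the boxes of overlapping cubes share a site. By the Peierls bound in planar sections, any two sites of such a box are connected with probability tending to $1$ as $p\to1$, uniformly in its size. The expected fraction of unreached sites therefore tends to $0$ as $p\to1$, uniformly for large $L$.

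All but $O(NL^{d-1})$ of the cells meeting $LD$ lie within $\sqrt d\,N$ of a site. Choose $p$ close to $1$, apply Markov's inequality, and take $N'=(\sqrt d+1)N$. ∎

### 3.4 From the Poisson model to the sample

The *view* from $X_i$ is the configuration $V_i=(nf(X_i))^{1/d}(\mathcal X_n-X_i)$. Call a bounded measurable function $\xi(y,\omega)$ *local* if, for each $y$, almost surely there is $R$ such that $\xi(y,\cdot)$ is constant on the configurations agreeing with $P^0$ in $B_R$.

For example, bounded functions of $(y,\Pi_K,\tau_K)$ are local, because $\Pi_K$ and its outlet are determined by the points within $(K+2)\tau_K$ of the origin. The next lemma is a standard weak law; see [19].

**Lemma 7 (Local averages).** *For local $\xi$, in probability,*
$$\frac1n\sum_i\xi(X_i,V_i)\to\int f(y)\,\mathbb E\,\xi(y,P^0)\,dy.$$

*Proof.* Condition on $X_1=y_1$ and $X_2=y_2$, distinct points at which $f$ is positive and hence continuous. For each $R$, the restrictions of $V_1$ and $V_2$ to $B_R$ converge jointly in total variation to independent copies of $P^0\cap B_R$. Letting $R\to\infty$ shows that the first and second moments of the average converge to the stated integral and its square. ∎

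For a *level* $t>0$, put
$$\rho_t=\big(\lambda_c/(nt)\big)^{1/d},\qquad G^t=G_{\rho_t}(\mathcal X_n).$$
The graph $G^t$ is locally supercritical where $f>t$, and it grows as $t$ decreases.

**Lemma 8 (Separation).** *Fix $\eta>0$. Whp, for all $t>0$ and all $X_i,X_j$ in a common component of $G^t$,*
$$m(X_i,X_j)\ge\min\{t,f(X_i)\}-\eta .$$

*Proof.* Choose $a>0$ so that $f$ varies by at most $\eta/4$ between points of $\Omega$ at distance at most $a$. Consider the finitely many positive multiples $t'$ of $\eta/4$ with $t'\le\sup f$. We claim that whp, for each such $t'$, no sample point $z$ with $f(z)\le t'-\eta/2$ is joined in $G^{t'}$ to a point at distance at least $a/2$.

Condition on one such point $z$. Except with exponentially small probability, the other points in $B(z,a)$ are contained in a Poisson process of intensity $n(t'-\eta/8)$. This process is subcritical at radius $\rho_{t'}$. The point $z$ affects the graph only within distance $\rho_{t'}$ of itself. So Lemma 3 bounds the probability of the connection by $\exp(-cn^{1/d})$, and a union bound proves the claim.

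Now let $t_0=\min\{t,f(X_i)\}$. We may assume $t_0>\eta$. If $|X_i-X_j|\le a$, the segment between the two points proves the inequality.

Otherwise, round $t_0$ down to a multiple $t'$ of $\eta/4$. The two points are joined by a path in $G^{t'}$. Each vertex of this path is at distance at least $a/2$ from one of its ends, so it has $f>t'-\eta/2$. For large $n$ the edges are shorter than $a$. Hence $f>t'-3\eta/4\ge t_0-\eta$ along the whole polygonal path. ∎

Call $t$ *regular* if $\theta$ is continuous at $\lambda_cf(y)/t$ for almost every $y$ with $f(y)>0$. The monotone function $\theta$ has countably many discontinuities. By Fubini's theorem, almost every level is regular.

**Lemma 9 (Giant components).** *Let $t$ be regular and let $U$ be a component of $\{f>t\}$. Let $\Gamma$ be a component of $G^t$ with the most points in $U$, and put $\gamma=\int_Uf\,\theta(\lambda_cf/t)>0$. For each $\delta>0$:*

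*(i) whp $|\Gamma\cap U|\ge(\gamma-\delta)n$;*

*(ii) for all large fixed $K'$, whp at most $\delta n$ sample points in $U$ lie outside $\Gamma$ in components of $G^t$ with more than $K'$ vertices.*

*Proof.* By regularity, we can choose a connected finite union of cubes $D$, with closure in $U$, and $\varepsilon>0$ such that
$$(1-2\varepsilon)\inf_Df>t,\qquad(1-\varepsilon)\int_Df\,\theta\big((1-\varepsilon)\lambda_cf/t\big)>\gamma-\delta/4 .$$
Rescale space by $L=1/\rho_t$, so that $L^d=nt/\lambda_c$. Let $\mathcal X'$ consist of the first $\lceil(1-\varepsilon)n\rceil$ points. Whp $\mathcal X'$ contains a homogeneous supercritical Poisson process on $LD$. Whp the remaining points contain an independent Poisson process $Q$ of intensity $\varepsilon\lambda_c/2$ on $LD$.

Fix a small $\delta'>0$. By Lemma 6, with probability at least $1-\delta'-o(1)$, some component $\Gamma'$ of $G_1(\mathcal X')$ is within distance $N'$ of all but $\delta'L^d$ cells meeting $LD$. Call a cell *bad* if it is one of these exceptions or holds more than $1/\delta'$ points of $\mathcal X'$.

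Since $f$ is bounded, the sum of the squared cell counts has expectation $O(n)$. It is therefore at most $n/\sqrt{\delta'}$ with probability $1-O(\sqrt{\delta'})$. On this event, the Cauchy–Schwarz inequality bounds the number of points in the exceptional cells by $O(\delta'^{1/4}n)$, and the overfull cells hold at most $\sqrt{\delta'}\,n$ points. For small $\delta'$, the bad cells thus hold at most $\delta n/8$ points.

Call a component of $G_1(\mathcal X')$ *heavy* if it has at least $M$ points in $LD$. For every fixed $M$, Lemma 7 shows that whp the heavy components contain at least $(\gamma-\delta/4)n$ points of $LD$. Discard those for which more than half of these points lie in bad cells. This loses at most $\delta n/4$ points.

Each remaining heavy component meets at least $\delta'M/2$ cells within distance $N'$ of $\Gamma'$. It is joined to $\Gamma'$ if $Q$ fills the ball of radius $N'+1$ around any of these cells. As $M\to\infty$, arbitrarily many of these balls can be chosen far apart. So for large $M$, each remaining component fails to be joined with conditional probability at most $\delta\delta'$. By Markov's inequality, the failures lose at most $\delta n/4$ points, except with probability $4\delta'$. Since $\delta'$ was arbitrary, (i) follows.

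By Lemma 7, the fraction of sample points that lie in $U$ and in components with more than $K'$ vertices converges. Its limit decreases to $\gamma$ as $K'\to\infty$. Subtracting (i), applied with $\delta/2$, gives (ii). ∎

### 3.5 Proof of the skewness law

**Lemma 10 (Absorption of ponds).** *Let $x_1,\dots,x_J\in\{f>0\}$ and $\delta>0$, and put*
$$I^*=\int_{\{f>0\}} f(y)\,\Phi\big(\max_j m(x_j,y)/f(y)\big)\,dy .$$
*There is $\varepsilon>0$ such that whp some $J$ leaves together have at least $(I^*-\delta)n$ distinct ancestors of size at least $\varepsilon n$.*

*Proof.* Let $\mathcal T$ be a finite set of regular levels. For $t\in\mathcal T$ with $t<f(x_j)$, let $U_{j,t}$ be the component of $x_j$ in $\{f>t\}$. Let $\Gamma_{j,t}$ be its giant component from Lemma 9.

Whp these giants all have at least $\varepsilon n$ points, for some $\varepsilon>0$ depending on $\mathcal T$. For fixed $j$ they are also nested. Indeed, if $t<t'$, then $\Gamma_{j,t'}$ has linearly many points in $U_{j,t}$, all in one component of $G^t$. By Lemma 9(ii), that component is $\Gamma_{j,t}$. Choosing a leaf in the smallest giant for each $j$, it suffices to find $(I^*-\delta)n$ clusters that each contain some giant.

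**Good points.** Fix $K$ and $R$. Let $\omega$ be a configuration containing $0$, and define $\Pi_K$ and $\tau_K$ in $\omega$. Call $(y,\omega)$ *$K'$-good* if there are $j$ and $t\in\mathcal T$ such that:

- $y\in U_{j,t}$, and $r=(\lambda_cf(y)/t)^{1/d}$ is less than $\tau_K$;
- some path inside $B_R$, using only the outlet of $\Pi_K$ and earlier pairs, joins $0$ to a vertex $z$ whose component in $G_r(\omega)$ has more than $K'$ vertices.

We call $z$ a *witness*. For $K'=\infty$ we require its component to be infinite.

Suppose that $\Pi$ is finite and $\lambda_cf(y)/\tau^d<m(x_j,y)$. Take $t$ slightly larger than $\lambda_cf(y)/\tau^d$. Then $y\in U_{j,t}$ and $r$ is slightly less than $\tau$. By Lemma 2, $(y,P^0)$ is $\infty$-good once $K$ and $R$ are large and $\mathcal T$ contains such a $t$.

Let $K,R\to\infty$ and let $\mathcal T$ increase to a countable dense set of regular levels. By monotone convergence, we can fix $K,R,\mathcal T$ with
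$$\int f(y)\,\mathbb E\big[|\Pi|^{-1};\ |\Pi|\le K,\ (y,P^0)\text{ is }\infty\text{-good}\big]\,dy>I^*-\delta/2 .$$
Let $A_i$ be the $K$-pond of $X_i$ in the sample. For every finite $K'$, goodness is local, so Lemma 7 gives whp
$$\sum_{i:\ (X_i,V_i)\text{ is }K'\text{-good}}\frac1{|A_i|}\ \ge\ (I^*-\delta/2)\,n. \tag{1}$$

**Most witnesses lie in giants.** Choose $j$, $t$ and a witness for each good index. In the original scale, the witness is within $Cn^{-1/d}$ of $X_i$, where $C$ does not depend on $K'$. Since $U_{j,t}$ is open, the expected number of indices whose witness lies outside it is $o(n)$.

Given $\delta'>0$, Lemma 9(ii) lets us choose $K'$ so that whp at most $\delta'n$ sample points serve as witnesses in some $U_{j,t}\setminus\Gamma_{j,t}$. Moreover, $\sum_{z\in\mathcal X_n}|\mathcal X_n\cap B(z,Cn^{-1/d})|^2$ has expectation $O(n)$. By the Cauchy–Schwarz and Markov inequalities, those witnesses serve at most $\delta n/4$ indices, except with probability $O(\delta'/\delta^2)$.

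Remove both kinds of indices from (1). The sum remains at least $(I^*-\delta)n$. Each $K$-pond contributes at most $1$, so at least that many distinct $K$-ponds remain.

The parent of each contains a witness in some $\Gamma_{j,t}$, and its outlet has weight greater than $\rho_t$. The parent therefore contains $\Gamma_{j,t}$. It has more than $2K$ points, so it is the parent of only one $K$-pond. This gives the required clusters. Their existence does not depend on $K'$, so letting $\delta'\to0$ completes the proof. ∎

*Proof of Theorem 1.* Lemma 2 gives $0<h<1$.

**Part (b).** The clusters with more than $K$ points are the internal nodes of a full binary tree whose leaves are the $K$-ponds. Their number is $\sum_i|A_i|^{-1}-1$. By Lemma 7, this number divided by $n$ converges to $\mathbb E|\Pi_K|^{-1}$, which decreases to $h$ as $K\to\infty$.

For the other assertion, let $x_1,x_2,\dots$ be dense in $\{f>0\}$. Then $\sup_jm(x_j,y)=f(y)$, so $I^*\to h$ as $J\to\infty$. Apply Lemma 10.

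**Lower bound in (a).** This is Lemma 10 with $J=1$.

**Upper bound in (a).** Fix $K$ and $\eta>0$, and consider any leaf $X_l$. At most $K$ of its ancestors have at most $K$ points. Each other ancestor has a child that does not contain $X_l$, and these children are disjoint. At most $n/K$ of them have more than $K$ points. The rest are $K$-ponds. Hence
$$\operatorname{depth}(X_l)\le K+\frac nK+\sum_i\frac{1\{X_l\in\text{parent of }A_i\}}{|A_i|}. \tag{2}$$

The outlet of $A_i$ has weight $\rho_{t_i}$, where $t_i=\lambda_cf(X_i)/\tau_K(V_i)^d$. The parent of $A_i$ lies in one component of $G^{t_i}$. By Lemma 8, whp every nonzero term in (2), for every $l$, satisfies
$$\min\{t_i,f(X_i)\}\le m(X_l,X_i)+\eta .$$

There is a finite set $F_\eta$ such that each $x\in\Omega$ has some $x'\in F_\eta$ with $m(x,\cdot)\le m(x',\cdot)+\eta$. To obtain it, take a fine net of the bounded set $\{f>\eta\}$ and join $x$ to a nearest net point by a segment. If $f(x)\le\eta$, any $x'$ works. Thus whp
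$$H_n\le K+\frac nK+\max_{x'\in F_\eta}\sum_i\frac{1\{\min(t_i,f(X_i))\le m(x',X_i)+2\eta\}}{|A_i|}.$$

Lemma 7 applies to each of these finitely many sums. As $K\to\infty$, Lemma 2 and dominated convergence show that their limits, after division by $n$, tend to
$$\int_{\{f>0\}} f(y)\,\Phi\!\left(\frac{m(x',y)+2\eta}{f(y)}\right)dy .$$
The function $\Phi$ is bounded and uniformly continuous. So this integral exceeds $I(x')$ by an amount that tends to $0$ with $\eta$, uniformly in $x'$. This proves the convergence.

**The value of the limit.** Since $\Phi\le h$, the limit is at most $h$. If $f(x)>0$, then $m(x,y)/f(y)\to1$ as $y\to x$, so $I(x)>0$. If $f$ is unimodal, then $m(x,y)=\min\{f(x),f(y)\}$. Letting $f(x)\to\sup f$ gives $I(x)\to\Phi(1)=h$. ∎

## 4 Asymptotic work analysis

An algorithm receives the MST as a tree $T$ on the labels $1,\dots,n$, and accesses its weights only through comparisons. We first prove the lower bound and then give an algorithm that attains it.

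### 4.1 Lower bound on random data

**Theorem 11.** *Let $k\le2$ and $\delta>0$. For any randomized algorithm, even one that knows $f$, the probability of producing the correct dendrogram with at most $(h-\delta)\,n\log_2n$ comparisons tends to zero.*

*Proof.* The bound below is uniform over deterministic algorithms, so it suffices to treat those. Assume $\delta<h$, and put $\delta'=\delta/4$ and $c=(h-\delta)n\log_2n$.

Let $F$ be the set of MST edges of length at most $\rho=Rn^{-1/d}$. The components of $F$ are those of the graph joining all points at distance at most $\rho$. Their number is $n-|F|$, and it is at most $\sum_i|\mathcal X_n\cap B(X_i,\rho)|^{-1}$. By Lemma 7 and Theorem 1(b), we can fix $R$ and $\varepsilon$ so that whp:

1. $|F|\ge(1-\delta')n$;
2. at least $(h-\delta')n$ clusters have at least $\varepsilon n$ points.

The *signature* of a sample consists of $T$, the set $F$, and the order of the edges of $F$ by length.

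**Each signature is unlikely.** Fix a signature satisfying condition 1. Choose a root in each component of $F$, and describe the sample by the root positions and the edge vectors of $F$. This change of variables has Jacobian $1$.

The edge vectors lie in $B_\rho$, with their lengths in a prescribed order. By symmetry, this set has volume $(\operatorname{vol}B_\rho)^{|F|}/|F|!$. Bound the density of each non-root point by $\sup f$, and integrate the roots against $f$. The signature has probability at most
$$\frac{(\sup f\cdot\operatorname{vol}B_\rho)^{|F|}}{|F|!}\le2^{O(n)}\,n^{-2(1-\delta')n}.$$

**The algorithm succeeds on few signatures.** There are $n^{n-2}$ labeled trees and at most $2^n$ choices of $F$ for each. For a fixed tree, at most $2^c$ dendrograms are output within $c$ comparisons.

By the hook-length formula for trees [20], a dendrogram is compatible with $(n-1)!/\prod_A(|A|-1)$ orders of the edges, where $A$ ranges over its non-singleton clusters. Under condition 2, this is at most $2^{O(n)}n^{(1-h+\delta')n}$.

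Multiplying these bounds, the probability that conditions 1 and 2 hold and the algorithm succeeds is at most
$$2^{c+O(n)}\,n^{\,n+(1-h+\delta')n-2(1-\delta')n}=2^{O(n)}\,n^{-\delta'n}\to0 .\qquad∎$$

The proof also allows the algorithm $o(n\log n)$ bits of arbitrary advice about the sample. Such advice only multiplies the number of outputs by $2^{o(n\log n)}$.

### 4.2 Pond contraction

Sao et al. [1] propose the study of other ways to compress the MST. Theorem 1 suggests contracting the $K$-ponds before sorting.

> **Algorithm 1: Dendrogram construction by pond contraction**
>
> 1. Set $K=\lceil\sqrt{\log_2n}\,\rceil$.
> 2. At each vertex, select and sort its $K$ lightest incident edges, or all of them if there are fewer.
> 3. From each vertex, run $K$ steps of Prim's algorithm. Its $K$-pond consists of the vertices reached before the heaviest of the $K$ chosen edges.
> 4. Sort the edges inside each $K$-pond and build its dendrogram.
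> 5. Contract the $K$-ponds, merge-sort the remaining edges, and build the dendrogram of the contracted tree.
> 6. Replace each leaf of this dendrogram by the dendrogram of its $K$-pond.

**Theorem 12.** *Algorithm 1 is correct on every tree with strictly ordered edges. For every $k\ge1$, on the MST of $\mathcal X_n$, whp its contracted tree has $(h+o(1))n$ edges and it makes at most $(h+o(1))\,n\log_2n$ comparisons.*

*Proof.* Prim's algorithm visits all of a cluster containing its starting vertex before it crosses that cluster's outlet. Consequently, the first $j$ visited vertices form a cluster exactly when the $j$th chosen edge is heavier than all earlier ones. The largest such $j\le K$ is the position of the heaviest edge, so step 3 is correct. These $K$ steps use only edges selected in step 2.

The $K$-ponds are disjoint subtrees of the dendrogram that cover its leaves. Each is complete before any edge leaving it is processed. The merges above them are therefore exactly the merges of the contracted tree, which proves correctness.

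Step 2 takes $O(nK)$ comparisons. Step 3 takes $O(nK\log K)$ with a heap, and step 4 takes $O(n\log K)$. All three are $o(n\log n)$.

The contracted tree has one edge for each cluster with more than $K$ points. Since $K\to\infty$ and $K=o(n)$, Theorem 1(b) shows that there are $(h+o(1))n$ such edges. Merge sort uses at most $(h+o(1))\,n\log_2n$ comparisons on them. Building a dendrogram from sorted edges needs no further weight comparisons. ∎

The searches in step 3 are independent of one another. The contracted tree in step 5 can be passed to any parallel dendrogram algorithm, including PANDORA.

## 5 The value of the constant

In this section $k\le2$, and we write $h_d$ for $h$.

### 5.1 High dimensions

Let $\psi(v)$ be the survival probability of a branching process with Poisson$(v)$ offspring. Join points of $P^0$ at distance less than $r$, where $\operatorname{vol}B_r=v$. Penrose [13] proved that, for fixed $v$ and $d\to\infty$, the size of the component of $0$ converges in law to the total progeny of this branching process, and the probability that it is infinite converges to $\psi(v)$.

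**Theorem 13.** $\displaystyle\lim_{d\to\infty}h_d=2-\frac{\pi^2}6$.

*Proof.* Give each point of a pond $A$ the mass $1/|A|$. By stationarity, $h_d$ is the expected number of ponds per unit volume. Through their outlets, ponds correspond bijectively to ordered pairs $(x,y)$ with the following property: among pairs shorter than $|x-y|$, the component of $x$ is finite and that of $y$ is infinite. The Mecke formula gives
$$h_d=\int_0^\infty q_d(v)\,dv .$$
Here $q_d(v)$ is the probability that $(0,y)$ has this property in $P_1\cup\{0,y\}$, where $|y|=r$ and $\operatorname{vol}B_r=v$.

Let $C_0$ and $C_y$ be the components at radius $r$ in $P_1\cup\{0\}$ and $P_1\cup\{y\}$ respectively. The property says that $C_0$ is finite, $C_y$ is infinite, and $y$ is not adjacent to $C_0$.

Explore each component until it is exhausted or has more than $K$ points. Each step searches the unexplored part of a ball of radius $r$. A ball of radius $r/2$ has volume $2^{-d}v$. Two balls of radius $r$ with centers at least $r/2$ apart overlap in volume at most $(15/16)^{d/2}v$.

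The number of steps is bounded. So with probability tending to $1$ as $d\to\infty$, all points found are at least $r/2$ apart, each searched region has volume $v-o(1)$, and no point found in $C_0$ is adjacent to $y$. The two truncated explorations therefore converge to independent branching processes.

By Penrose's theorem, $\lim_{K}\lim_d\Pr(K<|C_0|<\infty)=0$, and likewise for $C_y$. Hence $q_d(v)\to\psi(v)(1-\psi(v))$.

If $\tau>r$, then $\Pi$ contains all points of $P^0\cap B_r$. Thus, uniformly in $d$,
$$\int_v^\infty q_d=\mathbb E\big[|\Pi|^{-1};\ \tau>r\big]\le\mathbb E\frac1{1+\operatorname{Poisson}(v)}\le\frac1v ,$$
and we may pass to the limit under the integral.

Finally, $\psi=0$ for $v\le1$, and $v=-\ln(1-\psi)/\psi$ for $v>1$. Integration by parts gives
$$\int_1^\infty\psi(1-\psi)\,dv=\int_0^1\frac{(1-2\psi)\ln(1-\psi)}{\psi}\,d\psi=2-\frac{\pi^2}6 .\qquad∎$$

### 5.2 Comparison with published measurements

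We ran no new experiments. The table converts the skewness values $H_n/\log_2n$ reported in [1], which have one significant digit, into values of $H_n/n$.

| Dataset in [1] | $d$ | $n$ | Reported skewness | Implied $H_n/n$ |
|---|---|---|---|---|
| Uniform100M2D | 2 | $10^8$ | $1\times10^5$ | 0.03 |
| Normal100M2D | 2 | $10^8$ | $1\times10^5$ | 0.03 |
| Normal300M2D | 2 | $3\times10^8$ | $4\times10^5$ | 0.04 |
| Uniform100M3D | 3 | $10^8$ | $4\times10^5$ | 0.1 |
| Normal100M3D | 3 | $10^8$ | $4\times10^5$ | 0.1 |

Within the rounding of the reported values, the last column depends only on the dimension, as Theorem 1 predicts. If these samples are close to the limit, pond contraction leaves about 3–4% of the MST edges for the global sort in the plane, and about 10% in three dimensions.

## 6 Conclusion

We showed that single-linkage and HDBSCAN\* dendrograms of random data have linear height in every dimension $d\ge2$, and we identified the limit. For unimodal data it is the number of ponds per point. For single linkage, this number is also the exact leading constant in the comparisons needed to build the dendrogram.

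Several questions remain open. We have no closed form for $h_{d,k}$ in fixed dimension, and no rate of convergence. Theorem 11 concerns the comparison model, so it does not restrict radix sorting. It also assumes $k\le2$. For larger $k$, several MST edges can share a core distance, and the optimal constant may be smaller than $h_{d,k}$.
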